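# JetFBO: The Exact Downlink–Uplink Trade-off in High-Accuracy Federated Bilevel Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Single-loop methods for federated bilevel optimization (FBO), such as SimFBO, exchange three vectors of total dimension $d_x+2d_y$ in each direction. We determine how far this traffic can be reduced in the high-accuracy limit, over all randomized protocols with unlimited local computation. Under the smoothness assumptions of SimFBO and a nondegeneracy condition, an $\epsilon$-accurate stationary point costs exactly $(d_x+2d_y+o(1))\log_2(1/\epsilon)$ bits per client. For $d_x\ge\max\{4,d_y\}$, we find all achievable pairs of downlink and uplink rates. They form a polygon with three corners. One corner is the message format of SimFBO, and the other two shorten the downlink by uploading matrices and third-order tensors. Below the last corner, the uplink jumps from logarithmic to polynomial in $1/\epsilon$. A single framework, JetFBO, attains the whole boundary.

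## 1 Introduction

Hyperparameter tuning, meta-learning and representation learning over distributed data lead to the federated bilevel problem

$$
\min_{x\in\mathbb R^{d_x}}\Phi(x)=\sum_{i=1}^n p_if_i\big(x,y^*(x)\big)\quad\text{s.t.}\quad y^*(x)=\arg\min_{y\in\mathbb R^{d_y}}\sum_{i=1}^n p_ig_i(x,y),\tag{1}
$$

where client $i$ holds $(f_i,g_i)$, $n\ge2$, and the positive weights $p_i$ sum to one. Early methods estimate $\nabla\Phi$ through sub-loops of communication [2, 3]. Yang, Xiao and Ji [1] proposed SimFBO, which has no sub-loops. Its server sends $x$, $y$ and an auxiliary vector $v\in\mathbb R^{d_y}$, and each client returns one direction for each of the three. Assuming Lipschitz third derivatives of $g_i$, they prove that $\mathcal O(\epsilon^{-1})$ such rounds suffice under full participation. This design raises three questions.

- First, only $x$ is wanted. Must communication pay for the lower-level dimension twice, once for $y$ and once for $v$?
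- Second, $v$ is there so that clients need not upload matrices. What does a shorter server message cost in uplink?
- Third, how short can the server's messages be under this amount of smoothness?

### 1.1 Our Contributions

Let $d=d_x+d_y$ and $N=d_x+2d_y$, and define

$$
S_1=\tbinom{d+1}2,\quad S_2=\tbinom{d+1}2-\tbinom{d_x+1}2,\quad S_3=\tbinom{d+2}3-\tbinom{d_x+2}3,\quad S=S_1+S_2,\quad T=S_2+S_3 .
$$

We count each client's traffic over the whole run in *words* of $\ell=\frac12\log_2(1/\epsilon)$ bits. The dimensions are fixed and $\epsilon\to0$.

**An exact communication constant.** In all dimensions, the smallest uplink is $N$ words and the smallest total is $2N$ words. A lower-level coordinate therefore costs exactly twice as much as an upper-level one. Compression, local steps, sub-loops and client sampling cannot lower these constants.

**The exact downlink–uplink trade-off.** For $d_x\ge4$, each word removed from the downlink between $N$ and $N/2$ costs exactly $S/N\ge(N+1)/4$ words of uplink. If also $d_x\ge d_y$, as in the hyper-representation experiments of [1], the price between $N/2$ and $d/2$ is exactly $T/d_y$. For $d_x=d_y=100$, the three corners in Table 1 are $(300,\,300)$, $(150,\,17875)$ and $(100,\,616250)$.

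**A sharp threshold.** In all dimensions, $d/2$ downlink words allow a logarithmic uplink. Any smaller downlink rate forces $\epsilon^{-\Omega(1)}$ uplink bits.

| Result | Downlink | Uplink | Exact for |
|---|---|---|---|
| Single-level bound [7], applied to (1) | sum is $\Omega(d_x)$ | sum is $\Omega(d_x)$ | – |
| SimFBO format (this paper) | $N$ | $N$ | all dimensions |
| With matrices (this paper) | $N/2$ | $N+S/2$ | $d_x\ge4$ |
| With third-order tensors (this paper) | $d/2$ | $N+(S+T)/2$ | $d_x\ge\max\{2,d_y\}$ |
| Below the threshold (this paper) | $<d/2$ | no finite rate | all dimensions |

*Table 1: Words per client needed to reach an $\epsilon$-accurate stationary point as $\epsilon\to0$.*

## 2 JetFBO: A Framework for the Whole Trade-off

### 2.1 Preliminary: The Federated Lagrangian

Write $z=(x,y)$, $w=(y,v)$ and $s=(x,y,v)\in\mathbb R^N$, and let

$$
\mathcal L_i(s)=f_i(z)-\langle v,\nabla_yg_i(z)\rangle,\qquad \mathcal L=\sum_ip_i\mathcal L_i .
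$$

Up to sign, the three blocks of $\nabla\mathcal L_i$ are the three local directions of SimFBO. For each $x$, the equation $\nabla_w\mathcal L=0$ has a unique solution. At this solution $\nabla\Phi(x)=\nabla_x\mathcal L$, and $\nabla^2\Phi(x)$ is the Schur complement of $\nabla^2_{ww}\mathcal L$ in $\nabla^2\mathcal L$. Stationary points of $\Phi$ thus correspond to zeros of $\nabla\mathcal L$.

### 2.2 Local Jet Surrogate

The *jet* of a function of $s$ consists of the four derivatives

$$
J_0=\nabla,\qquad J_1=\nabla^2_{zz},\qquad J_2=\nabla^2_{vz},\qquad J_3=\nabla^3_{vzz}.
$$

Since $J_2\mathcal L_i=-\nabla^2_{yz}g_i$ and $J_3\mathcal L_i=-\nabla^3_{yzz}g_i$, the jet of $\mathcal L_i$ has $N$, $S_1$, $S_2$ and $S_3$ distinct entries in its four parts. An estimate $\hat J$ of this jet at a center $\bar s$ defines the surrogate

$$
M_i(\bar s+u)=\langle\hat J_0,u\rangle+\tfrac12\hat J_1[u_z,u_z]+\hat J_2[u_v,u_z]+\tfrac12\hat J_3[u_v,u_z,u_z].\tag{2}
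$$

### 2.3 Local and Server-side Updates

Fix $\frac12\le\alpha<1$ and $0\le\beta\le\alpha$. In a round with target accuracy $r$, the server reveals $z$ to precision $r^\alpha$ and $v$ to precision $r^\beta$. Each client returns $J_k$ to precision $r^{\gamma_k}$, where

$$
\gamma_0=1,\qquad\gamma_1=1-\alpha,\qquad\gamma_2=1-\beta,\qquad\gamma_3=(1-\alpha-\beta)_+ .
$$

Both sides send only corrections to what the receiver can already predict.

> **Algorithm 1: JetFBO$(\alpha,\beta)$**
>
> Fix small constants $r_0,c_0$ and let $r_{t+1}=\max\{r_t^{2/(1+\alpha)},c_0\sqrt\epsilon\}$. Obtain $\hat s_0$ from the warm start in Appendix C. Initialize the center and all $M_i$ to zero. For $t=0,1,\dots$:
>
> 1. The server rounds $\hat s_t$ to a center $\bar s_t$, with mesh $r_t^\alpha/\sqrt N$ in $z$ and $r_t^\beta/\sqrt N$ in $v$. The grid passes through the previous center, and the server sends the integer offsets.
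> 2. For $k=0,\dots,3$, client $i$ sends the distinct entries of $J_k(\mathcal L_i-M_i)(\bar s_t)$, rounded to multiples of $r_t^{\gamma_k}$.
> 3. Both sides add these corrections to $J_kM_i(\bar s_t)$ and rebuild $M_i$ at $\bar s_t$ by (2).
> 4. The server lets $\hat s_{t+1}$ minimize $\|\sum_ip_i\nabla M_i(s)\|$ over $\|s-\hat s_t\|\le r_t^\alpha/2$.
> 5. If $r_t=c_0\sqrt\epsilon$, the server outputs the $x$-part of $\hat s_{t+1}$.

As $\alpha=\beta\to1$, the leading-order traffic is the three variables and three directions of SimFBO. The rest of the jet serves as a coarse preconditioner.

## 3 Main Result

### 3.1 Assumptions and Definitions

Fix a known constant $L$. The first two assumptions are those of [1], with their constants merged.

**Assumption 1.** Each $g_i$ is $1/L$-strongly convex in $y$.

**Assumption 2.** The maps $f_i$, $\nabla f_i$, $\nabla^2f_i$, $\nabla g_i$, $\nabla^2g_i$ and $\nabla^3g_i$ are $L$-Lipschitz.

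The third assumption is not made in [1]. It allows $\Phi$ to be nonconvex with many stationary points. It is needed for the upper bound, and it only strengthens the lower bounds.

**Assumption 3.** We have $\|\nabla_yg_i(0,0)\|\le L$ for all $i$. Some stationary point $x^*$ of $\Phi$ satisfies $\|x^*\|\le L$ and $\|\nabla^2\Phi(x^*)^{-1}\|\le L$.

**Definition 1.** In a *protocol*, each client knows its own functions exactly and exchanges bits with the server over a private link. Shared randomness, memory, rounds and (Borel) computation are unlimited. On each link, the next speaker and the end of the conversation are determined by that link's history and the shared randomness.

The protocol is *$\epsilon$-accurate* if the server's output satisfies $\mathbb E\|\nabla\Phi(\hat x)\|^2\le\epsilon$ on every instance obeying Assumptions 1–3. Its budgets $B_\downarrow$ and $B_\uparrow$ are the largest numbers of bits that any client receives and sends.

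Every finite-precision implementation of the methods in [1–4] is a protocol in this sense.

**Definition 2.** A pair $(R_\downarrow,R_\uparrow)$ is *achievable* if there are $\epsilon$-accurate protocols with $B_\downarrow\le(R_\downarrow+o(1))\ell$ and $B_\uparrow\le(R_\uparrow+o(1))\ell$ as $\epsilon\to0$.

Below, $\delta=\sqrt\epsilon$ is small and logarithms have base 2. The constants $c,C>0$ and those in $\mathcal O(\cdot)$ may depend on the dimensions, the weights and $L$, but never on $\epsilon$.

### 3.2 Communication Complexity Analysis

The upper bound rests on the following estimate.

**Proposition 1 (Accuracy of the Surrogate).** *Let $r\le1$ and $\|\bar s\|\le C$. Suppose each entry of $\hat J_k$ is within $r^{\gamma_k}$ of the corresponding entry of $J_k\mathcal L_i(\bar s)$. Then, for $\|u_z\|\le2r^\alpha$ and $\|u_v\|\le2r^\beta$,*

$$
\|J_k(\mathcal L_i-M_i)(\bar s+u)\|=\mathcal O(r^{\gamma_k}),\qquad k=0,\dots,3.
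$$

**Theorem 1.** *For fixed $(\alpha,\beta)$, JetFBO is $\epsilon$-accurate, takes $\mathcal O(\log\ell)$ rounds, and has*

$$
B_\downarrow\le(d\alpha+d_y\beta)\ell+\mathcal O(\log\ell),\qquad B_\uparrow\le(N+S_1\gamma_1+S_2\gamma_2+S_3\gamma_3)\ell+\mathcal O(\log\ell).
$$

*Consequently, every point of the polygonal line*

$$
\Big(\tfrac d2,\;N+\tfrac{S+T}2\Big)\ \longrightarrow\ \Big(\tfrac N2,\;N+\tfrac S2\Big)\ \longrightarrow\ (N,N)\tag{3}
$$

*is achievable.*

Under partial participation, the server can keep a round open until every client has been sampled. The bit counts do not change.

**Hard instances.** Let $\Theta$ be the space of polynomials

$$
\theta(s)=\theta_f(z)-\langle v,\nabla_y\theta_g(z)\rangle .
$$

Here $\theta_f$ combines the monomials of degree 1 or 2, and $\theta_g$ combines the monomials of degree 1, 2 or 3 that contain a $y$-variable. These monomials give a *standard basis* of $\Theta$, of size $N+S+S_3$. Let $Q$ be the set of $\theta$ with all coefficients in $[-\kappa,\kappa]$, for a small constant $\kappa$. We use three ingredients.

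- The base functions are $g^0=\frac12\|y\|^2$ and $f^0=\int_0^{\|x\|}\varrho(t)\,dt$. Here $\varrho$ is smooth and nondecreasing, with $\varrho(t)=t$ on $[0,1]$ and $\varrho=2$ on $[3,\infty)$.
- The cutoff $\chi(z)$ is smooth, compactly supported, and equal to 1 on the unit ball.
- The bump $\omega(z)$ is smooth, supported in $(-\frac12,\frac12)^d$, and equal to $x_1$ on $[-\frac14,\frac14]^d$.

Set $\eta_0=4^{-d}/2$ and $h=\sqrt{96\delta/(\kappa\eta_0)}$. Tile $\mathbb R^d$ by cubic *cells* $I$ of side $h$ with centers $z_I$, and keep those that meet the unit ball. Clients 1 and 2 hold

$$
\begin{aligned}
f_1&=f^0+p_1^{-1}\Big(\chi a_f+\kappa h^3\sum_I\xi_I\,\omega\big(\tfrac{z-z_I}h\big)\Big),&g_1&=g^0+p_1^{-1}\chi a_g,\\
f_2&=f^0+p_2^{-1}\chi b_f,&g_2&=g^0+p_2^{-1}\chi b_g,
\end{aligned}\tag{4}
$$

and all other clients hold $(f^0,g^0)$. The inputs $a,b\in Q$ and $\xi_I\in[-1,1]$ are independent and uniform. Let $\mu$ be the law of $(a,\xi)$ and $\nu$ the law of $b$.

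Without the bumps, the Lagrangian near the origin is $\mathcal L^0+a+b$, where $\mathcal L^0=\frac12\|x\|^2-\langle v,y\rangle$. For $\theta\in3Q$, let $s(\theta)$ be the critical point of $\mathcal L^0+\theta$ near the origin, with parts $x(\theta)$ and $z(\theta)$.

The bumps force every protocol to tell client 1, in effect, which cell contains the solution.

**Proposition 2 (Localization).** *Consider an $\epsilon$-accurate protocol and let $B=\min\{B_\downarrow,B_\uparrow\}$. For a suitable shift of the tiling, there are sets $\mathcal A,\mathcal B$ and a map $\hat x:\mathcal B\to\mathbb R^{d_x}$ with the following properties.*

1. *$\mu(\mathcal A)\ge c\,2^{-B_\uparrow}$ and $\nu(\mathcal B)\ge c\,2^{-B}$.*
2. *Each $(a,\xi)\in\mathcal A$ has a set $\mathcal B_{a,\xi}\subseteq\mathcal B$ of measure at least $c\,\nu(\mathcal B)/(B_\uparrow+1)$ on which $\|\hat x(b)-x(a+b)\|\le C\delta$ and $z(a+b)$ stays in one cell.*

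Next, we show that correct answers for many $b$ pin down $a$. For a set $\mathcal V$ of $m$ standard basis elements, define

$$
\Delta(a;b_1,\dots,b_m)=\max_{j_1,\dots,j_m\le d_x}\Big|\det\big[\partial_\vartheta x_{j_l}(a+b_l)\big]_{l\le m,\ \vartheta\in\mathcal V}\Big| .
$$

**Proposition 3 (Large Jacobian).** *Fix $a\in Q$ and $\eta>0$. Let $b_1,\dots,b_m$ be independent and uniform on a set of $\nu$-measure at least $2^{-K}$ on which $z(a+b)$ stays in one cell. In each case below, a fixed choice of $\mathcal V$ gives $\mathbb E\log^+(1/\Delta)\le(1+\eta)\Lambda+C_\eta$.*

| Case | Condition | $m$ | $\Lambda$ |
|---|---|---|---|
| I | none | $2N$ | $K$ |
| II | $d_x\ge4$ | $N+S$ | $\frac SNK$ |
| III | $d_x\ge\max\{2,d_y\}$ | $N+S+S_3$ | $\frac{S_1+S_3}2\ell+\frac T{d_y}\big(K-\frac d2\ell\big)$ |

Together, Propositions 2 and 3 give the converse.

**Theorem 2.** *Let $L$ exceed a suitable absolute constant. Every $\epsilon$-accurate protocol satisfies*

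$$
(B_\uparrow+1)\,2^{B_\downarrow}\ge c\,\epsilon^{-d/4}.\tag{5}
$$

*Every achievable pair satisfies $R_\downarrow\ge d/2$ and*

$$
R_\uparrow+\min\{R_\downarrow,R_\uparrow\}\ge2N,\tag{6}
$$

$$
R_\uparrow\ge N+\tfrac SN(N-R_\downarrow)\qquad\text{if }d_x\ge4,\tag{7}
$$

$$
R_\uparrow\ge N+\tfrac S2+\tfrac T{d_y}\big(\tfrac N2-R_\downarrow\big)\qquad\text{if }d_x\ge\max\{2,d_y\}.\tag{8}
$$

*The same holds for pairs achieved only along a sequence $\epsilon\to0$.*

First, Theorems 1 and 2 show that the smallest total budget $B_\downarrow+B_\uparrow$ is $(d_x+2d_y+o(1))\log(1/\epsilon)$ in all dimensions. Second, for $d_x\ge\max\{4,d_y\}$, **a pair is achievable if and only if it dominates a point of (3)**. Third, since $S/N>1$, the SimFBO format $(N,N)$ is the only minimizer of the total when $d_x\ge4$.

The hard instances are noiseless. They also satisfy the heterogeneity condition in [1, Assumption 4] with $\beta_{gh}=1$ and an arbitrarily small fixed $\sigma_{gh}>0$.

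## 4 Related Work

**Federated bilevel learning.** FedNest [2] and AggITD [3] use sub-loops. SimFBO [1] and FedBiOAcc [4] update three variables together, as SOBA [5] does on a single machine. A fully first-order federated method appears in [18]. Recent bilevel lower bounds such as [16, 17] count oracle calls. We know of no earlier result that gives the leading constant of the bit complexity of FBO, or its downlink–uplink region.

**Bit complexity of optimization.** For single-level problems, Tsitsiklis and Luo [6] and Alistarh and Korhonen [7] prove lower bounds of order $d_x\log(1/\epsilon)$ per client. These are tight up to constants for well-conditioned strongly convex objectives. Ghadiri et al. [8] study high-accuracy regression and prove a lower bound for approximate inner products. Abelson [10] bounds the number of smooth real-valued messages by the rank of a mixed Hessian. These results concern total communication. The two directions are priced separately in [19, 20], in models based on compression operators.

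**Origins of the techniques.** Sending corrections on shrinking grids goes back to [6], and quantized preconditioners appear in [9]. Proposition 2 combines the richness method [11] with the bump construction from metric entropy [15]. Bounding incidences through the Jacobian of a map built from several sample points follows ideas from the study of averaging operators [12, 13]. The factorization of a Vandermonde determinant by leading monomials is classical [14]. We combine it with the entropy chain rule and random variable orders, which balance the blocks $x,y,v$ and give the exact slopes.

## 5 Conclusion

At high accuracy, the message format of SimFBO has the smallest possible uplink and total communication. For $d_x\ge\max\{4,d_y\}$, the price of every shorter downlink is given exactly by (3). We have not determined the edges of the region for $d_x\le3$ beyond what (6) and (8) give, or the steeper edge for $d_y>d_x$.

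The results are asymptotic in $\epsilon$. Their additive terms can be exponential in the dimension, and JetFBO uses exact derivatives. They do not address sample complexity or the round complexity of degenerate instances.

# Supplementary material

## A Notations

We write $\operatorname{ent}$ for differential entropy. For a random $X\in[-1,1]^k$, let

$$
\mathrm D(X\mid Y)=k-\operatorname{ent}(X\mid Y).
$$

This is the conditional KL divergence from the uniform law. It is nonnegative and obeys the chain rule.

For $\theta\in3Q$, let $H=\nabla^2(\mathcal L^0+\theta)(s(\theta))$ and

$$
W(\theta)=-H_{ww}^{-1}H_{wx}\in\mathbb R^{2d_y\times d_x},\qquad\Gamma(\theta)=H_{xx}+H_{xw}W(\theta).
$$

Given an order $X_1\prec\dots\prec X_k$ of variables, *leading* monomials refer to the lexicographic order in which $X_k$ is the most significant.

## B Proofs of Preliminary Lemmas

**Lemma 1 (Properties of the Hard Instances).** *For $\kappa$ small enough, and then $\epsilon$ small enough, the following hold.*

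1. *Every instance (4) satisfies Assumptions 1–3 and has a unique stationary point $x^*$. If $\|\nabla\Phi(\hat x)\|^2\le2\epsilon$, then $\|\hat x-x^*\|\le3\delta$.*
2. *Suppose $z(a+b)$ lies in the* core *$z_I+h[-\frac18,\frac18]^d$ of a cell $I$. Then $x^*$ depends on $\xi$ only through $\xi_I$, and $\|x^*-x(a+b)\|\le C\delta$. For each fixed $\hat x$, we have $\Pr_{\xi_I}(\|\hat x-x^*\|\le3\delta)\le\eta_0/16$.*
3. *On $3Q$ we have $\|s\|\le\frac12$, $\|W\|\le1$ and $\|\Gamma\|\le2$. For each $a$, the pair $(s,W)(a+b)$ with $b\sim\nu$ has density at most $C$. For $e\in\mathbb R^{d_x}$ and $\vartheta\in\Theta$,*

$$
\big\langle(e,We),\nabla\vartheta(s)\big\rangle=-\langle\Gamma e,\partial_\vartheta x\rangle.\tag{9}
$$

*Proof.* (1) The base functions satisfy the assumptions with absolute constants. The bumps have disjoint supports, so the perturbations have size $\mathcal O(\kappa)$ in $C^3$ for $f_i$ and in $C^4$ for $g_i$, uniformly in $h\le1$. In particular, the gradients $\nabla_yg_i$ differ by $\mathcal O(\kappa)$, which gives the heterogeneity claim after Theorem 2.

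The first two derivatives of $y^*$ are bounded, so $\Phi-f^0$ is $\mathcal O(\kappa)$ in $C^2$. Hence $\Phi$ is coercive, $\|\nabla\Phi\|\ge\frac12$ outside the unit ball, and $\nabla^2\Phi\succeq\frac12I$ inside it. The claims follow because $2\sqrt2\le3$.

(3) The Hessian $H^0$ of $\mathcal L^0$ is invertible, so $s(\theta)$ is smooth near $0$, with $\partial_\vartheta s=-H^{-1}\nabla\vartheta(s)$. Since $H$ is symmetric and $H(e,We)=(\Gamma e,0)$, we get (9). At $\theta=0$ we have $s=0$, $W=0$, $\Gamma=I$ and

$$
\partial_\vartheta s=-(H^0)^{-1}\nabla\vartheta(0),\qquad\partial_\vartheta W=-(H^0_{ww})^{-1}\nabla^2_{wx}\vartheta(0).
$$

This is an invertible linear function of the coefficients of $s_j$, $x_jy_k$ and $x_jv_k$ in $\vartheta$. For small $\kappa$, replacing these coordinates of $\theta$ by $(s,W)$ is therefore a diffeomorphism on a neighborhood of $3Q$. The density bound follows.

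(2) On $z_I+h[-\frac14,\frac14]^d$, the bump adds $\kappa h^2\xi_Ix_1$ and a constant to $\mathcal L$. The point $s(a+b+\kappa h^2\xi_Ix_1)$ is within $\mathcal O(h^2)$ of $s(a+b)$, so its $z$-part lies inside this cube. It is thus a zero of the true $\nabla\mathcal L$, and its $x$-part is $x^*$. Moreover,

$$
\partial x_1^*/\partial\xi_I=-\kappa h^2(H^{-1})_{11}\le-\kappa h^2/2 .
$$

So $\|\hat x-x^*\|\le3\delta$ confines $\xi_I$ to an interval of length $12\delta/(\kappa h^2)=\eta_0/8$. ∎

**Lemma 2 (Determinants and Entropy).** *Let $X\in[-1,1]^k$ satisfy $\mathrm D(X)<\infty$. Let $P_1,\dots,P_m$ be integer polynomials whose leading monomials are distinct and squarefree, and let $n_j$ be the number of these monomials that contain $X_j$. For independent copies $X^1,\dots,X^m$ of $X$ and any $\eta>0$,*

$$
\mathbb E\log^+\frac1{|\det[P_i(X^l)]|}\le(1+\eta)\sum_jn_j\,\mathrm D(X_j\mid X_{<j})+C_\eta .
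$$

*Proof.* We use the Donsker–Varadhan inequality $\mathbb E_{\mathbb P}\varphi\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log\mathbb E_{\mathbb Q}2^\varphi$. Let $\mathbb P$ be the law of $X_{\le j}$. Under $\mathbb Q$, replace $X_j$ by an independent uniform variable. For any measurable $\tau$, take

$$
\varphi=\tfrac1{1+\eta}\log^+|X_j-\tau(X_{<j})|^{-1}.
$$

Then $\mathbb E_{\mathbb Q}2^\varphi\le2+1/\eta$, and so

$$
\mathbb E\log^+|X_j-\tau(X_{<j})|^{-1}\le(1+\eta)\,\mathrm D(X_j\mid X_{<j})+C_\eta.\tag{10}
$$

Suppose a polynomial $P$ has a squarefree leading monomial. It is affine in its most significant variable $X_j$, so $P=P'(X_{<j})\,(X_j-\tau_j(X_{<j}))$ wherever $P'\ne0$. Repeat this with $P'$. Almost surely, $P$ equals its leading coefficient times one factor $X_j-\tau_j(X_{<j})$ for each variable of its leading monomial.

Now sort the $P_i$ by increasing leading monomial. The ratio of the $l$-th to the $(l-1)$-th leading principal minor is $\tilde P_l(X^l)$. Here $\tilde P_l$ is $P_l$ minus a combination of $P_1,\dots,P_{l-1}$ whose coefficients depend only on $X^1,\dots,X^{l-1}$.

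The leading term of $\tilde P_l$ is that of $P_l$, and its coefficient has modulus at least 1. Condition on the earlier points, factor $\tilde P_l$, and apply (10) to each factor. By induction, this also shows that every minor is nonzero almost surely. Summing over $l$ proves the lemma. ∎

**Lemma 3 (Sublevel Sets).** *For all $b_1,\dots,b_m\in Q$, all points $\hat x^1,\dots,\hat x^m$ and all $\zeta>0$,*

$$
\Pr_a\big(\Delta\ge\zeta\text{ and }\|x(a+b_l)-\hat x^l\|\le C\delta\text{ for all }l\big)=\mathcal O(\delta^m/\zeta).
$$

*Proof.* Fix $j_1,\dots,j_m$ and the coordinates of $a$ outside $\mathcal V$. Let $\Psi(a_{\mathcal V})=(x_{j_l}(a+b_l))_{l\le m}$. A point with $\Psi=t$ and $\det\nabla\Psi\ne0$ gives a solution of the square polynomial system

$$
\nabla(\mathcal L^0+a+b_l)(s^l)=0,\qquad s^l_{j_l}=t_l\qquad(l\le m)
$$

in the unknowns $a_{\mathcal V},s^1,\dots,s^m$. The solution is nondegenerate, since its Jacobian determinant is $\pm\det\nabla\Psi\prod_l\det H(a+b_l)$.

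By Bézout's theorem, a square system has at most as many nondegenerate solutions as the product of its degrees, here at most $3^{Nm}$. The area formula states that

$$
\int_E|\det\nabla\Psi|=\int\#\big(E\cap\Psi^{-1}(t)\big)\,dt .
$$

Let $E$ be the set where $|\det\nabla\Psi|\ge\zeta$ and $\Psi$ lies in a given cube of side $2C\delta$. Then $E$ has volume at most $3^{Nm}(2C\delta)^m/\zeta$. Integrate over the other coordinates of $a$ and sum over $j_1,\dots,j_m$. ∎

## C Proofs of Theorem 1

### C.1 Proof of Proposition 1

The error $E=\mathcal L_i-M_i$ is affine in $v$. Hence $J_2E$ and $J_3E$ do not depend on $v$, and $\nabla^2_{vv}E=0$. By Assumption 2, $J_1E$ and $J_3E$ are $\mathcal O(1)$-Lipschitz in $z$ on the box. The exponents satisfy

$$
\alpha\ge\gamma_1\ge\gamma_3,\qquad\alpha+\gamma_3\ge\gamma_2,\qquad\beta+\gamma_3\ge\gamma_1,\qquad\alpha\ge\beta .
$$

Integrating from the center gives, in turn,

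$$
\begin{aligned}
J_3E&=\mathcal O(r^{\gamma_3}+r^\alpha)=\mathcal O(r^{\gamma_3}),\\
J_2E&=\mathcal O(r^{\gamma_2}+r^{\gamma_3+\alpha})=\mathcal O(r^{\gamma_2}),\\
J_1E&=\mathcal O(r^{\gamma_1}+r^\alpha+r^{\gamma_3+\beta})=\mathcal O(r^{\gamma_1}),\\
J_0E&=\mathcal O(r+r^{\gamma_1+\alpha}+r^{\gamma_2+\beta})=\mathcal O(r).\qquad∎
\end{aligned}
$$

### C.2 Proof of Theorem 1

**Warm start.** By Assumptions 1–3 and Section 2.1, $\nabla\mathcal L$ has a zero at which $\|s\|$ and $\|(\nabla^2\mathcal L)^{-1}\|$ are at most a constant $C_0$. For a small constant $\zeta$, each client reports $\nabla\mathcal L_i$ and $\nabla^2\mathcal L_i$ to accuracy $\zeta$ on a $\zeta$-net of the ball of radius $C_0$. The cost does not depend on $\epsilon$.

The server picks a net point $\hat s_0$ where the aggregated gradient has norm at most $C_1\zeta$ and the aggregated Hessian $\hat H$ satisfies $\|\hat H^{-1}\|\le2C_0$. For a suitable constant $C_1$, the net point nearest the zero qualifies.

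At any qualifying point, $s\mapsto s-\hat H^{-1}\nabla\mathcal L(s)$ moves $\hat s_0$ by $\mathcal O(\zeta)$. This map is $\frac12$-Lipschitz on a ball around $\hat s_0$ whose radius does not depend on $\zeta$. So it has a fixed point $s^*$ within $\mathcal O(\zeta)$ of $\hat s_0$, and on that ball

$$
\|s-s^*\|\le4C_0\|\nabla\mathcal L(s)\|.\tag{11}
$$

We choose $r_0$ small, and then $\zeta$ so that $\|\hat s_0-s^*\|\le r_0^\alpha/2$.

**Accuracy.** Suppose $\|\hat s_t-s^*\|\le r_t^\alpha/2$. Rounding gives

$$
\|\bar z_t-z^*\|\le r_t^\alpha,\qquad\|\bar v_t-v^*\|\le r_t^\beta.\tag{12}
$$

The ball in step 4 contains $s^*$ and lies in the box of Proposition 1. Hence $\|\nabla\mathcal L(\hat s_{t+1})\|=\mathcal O(r_t)$, and (11) gives $\|\hat s_{t+1}-s^*\|\le Cr_t$, with $C$ independent of $r_0$. For small $r_0$,

$$
Cr_t\le\tfrac12r_t^{2\alpha/(1+\alpha)}\le\tfrac12r_{t+1}^\alpha ,
$$

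which closes the induction. The Schur complement formula shows that $\nabla^2\Phi$ is bounded. So the output satisfies $\|\nabla\Phi\|\le\delta$ when $c_0$ is small.

**Bits.** Since $\log(1/r_t)$ grows geometrically until the last round, there are $\mathcal O(\log\ell)$ rounds. Round 0 costs $\mathcal O(1)$ bits.

For $t\ge1$, put $\ell_t=\log(r_{t-1}/r_t)$. By (12), $\bar s_t$ lies in the box of Proposition 1 for round $t-1$. So each $z$-coordinate in step 1 takes $\alpha\ell_t+\mathcal O(1)$ bits, and each $v$-coordinate takes $\beta\ell_t+\mathcal O(1)$ bits. By Proposition 1, each entry in step 2 has size $\mathcal O(r_{t-1}^{\gamma_k})$ and takes $\gamma_k\ell_t+\mathcal O(1)$ bits. All these lengths can be fixed in advance. Since $\sum_t\ell_t=\ell+\mathcal O(1)$, the budgets follow.

The choices $\alpha=\frac12$, $\beta\in[0,\frac12]$ trace the first edge of (3). The choices $\alpha=\beta\in[\frac12,1)$ trace the second edge without its endpoint. Letting $\alpha=\beta\to1$ slowly enough as $\epsilon\to0$ gives $(N,N)$. ∎

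## D Proofs of Theorem 2

### D.1 Proof of Proposition 2

By averaging, some shift of the tiling puts $z(a+b)$ in a core with probability at least $4^{-d}$. Let $\mathcal E$ be the event that this happens and the output is within $3\delta$ of $x^*$. Markov's inequality and Lemma 1(1) give $\Pr(\mathcal E)\ge\eta_0$. Fix the protocol's randomness so that this still holds.

**A large rectangle.** View the protocol as a conversation between client 1 and everyone else. The inputs that produce a transcript $\pi$ on link 1 form a rectangle $\mathcal A_\pi\times\mathcal B_\pi$. On this rectangle the output depends only on $b$.

For fixed $b$, the transcript is determined by the bits client 1 sends. For fixed $(a,\xi)$, it is determined by the bits client 1 receives. It is then also determined by the bits client 2 sends, because all remaining inputs are fixed. Therefore

$$
\sum_\pi\nu(\mathcal B_\pi)\le2^{B_\uparrow+1},\qquad\sum_\pi\mu(\mathcal A_\pi)\le2^{B+1}.
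$$

So the rectangles with $\mu(\mathcal A_\pi)<\eta_02^{-B_\uparrow-3}$ or $\nu(\mathcal B_\pi)<\eta_02^{-B-3}$ have total mass at most $\eta_0/2$. In one of the other rectangles, $\mathcal E$ has conditional probability at least $\eta_0/2$. Fix it, write $\mathcal B=\mathcal B_\pi$, and let $\hat x(b)$ be the output on it.

Let $\mathcal A'$ be the set of $(a,\xi)\in\mathcal A_\pi$ whose section $\mathcal E_{a,\xi}\subseteq\mathcal B$ has measure at least $\eta_0\nu(\mathcal B)/4$. Then $\mu(\mathcal A')\ge\eta_0^22^{-B_\uparrow-5}$.

**A heavy cell.** Let $k=B_\uparrow+6+\lceil2\log(1/\eta_0)\rceil$, so that $2^{-k}\le\mu(\mathcal A')/2$. Assign each $b$ to the cell containing $z(a+b)$. Call $(a,\xi)\in\mathcal A'$ *spread* if each cell receives less than a $1/(2k)$ fraction of $\mathcal E_{a,\xi}$.

Draw $(a,\xi)\sim\mu$, and independently draw $b_1,\dots,b_k$ uniformly from $\mathcal B$. Consider the event that the points $z(a+b_l)$ lie in distinct cores and that each $\hat x(b_l)$ is within $3\delta$ of the stationary point of the instance $(a,\xi,b_l)$.

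Given $a$ and the $b_l$, this event has probability at most $(\eta_0/16)^k$, by Lemma 1(2) and the independence of the $\xi_I$. Given a spread $(a,\xi)$, it has probability at least $(\eta_0/8)^k$. Indeed, each new $b_l$ falls in $\mathcal E_{a,\xi}$ and in an unused cell with probability at least $\eta_0/8$.

The spread inputs therefore have measure at most $2^{-k}$. Let $\mathcal A$ be the rest of $\mathcal A'$, and let $\mathcal B_{a,\xi}$ be the part of $\mathcal E_{a,\xi}$ assigned to its heaviest cell. Lemma 1(2) gives $\|\hat x(b)-x(a+b)\|\le C\delta$ on this set. ∎

### D.2 Proof of Proposition 3

Let $(s,W)=(s,W)(a+b)$, where $b$ is uniform on the given set. By Lemma 1(3), $\mathrm D(s,W)\le K+C$. Let $e$ be independent and uniform on the unit ball of $\mathbb R^{d_x}$, and put $\lambda=(e,We)\in[-1,1]^N$.

Every orthonormal basis $o_1,\dots,o_{d_x}$ satisfies $\operatorname{ent}(W\mid s)\le\sum_j\operatorname{ent}(Wo_j\mid s)$. Averaging over bases gives $\mathbb E_o\operatorname{ent}(Wo\mid s)\ge\operatorname{ent}(W\mid s)/d_x$ for a uniform unit vector $o$. Also,

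$$
\operatorname{ent}(\lambda\mid s)=\operatorname{ent}(e)+2d_y\,\mathbb E\log\|e\|+\mathbb E_o\operatorname{ent}(Wo\mid s).
$$

Hence

$$
\mathrm D(\lambda\mid s)\le\mathrm D(W\mid s)/d_x+C.\tag{13}
$$

For a standard basis element $\vartheta$, let $P_\vartheta(s,\lambda)=\langle\lambda,\nabla\vartheta(s)\rangle$. These integer polynomials have pairwise disjoint sets of monomials, so their leading monomials are distinct in every order. Take independent copies $(s^l,\lambda^l)$ built from $b_1,\dots,b_m$. By (9) and multilinearity of the determinant in its rows,

$$
\big|\det[P_\vartheta(s^l,\lambda^l)]\big|\le C\Delta .
$$

We apply Lemma 2 with $X=(s,\lambda)$. Its left-hand side does not depend on the order of the variables, so we may average over orders. It remains to show that the average of

$$
\Sigma=\sum_jn_j\,\mathrm D(X_j\mid X_{<j})
$$

is at most $\Lambda+C$.

**Case I.** Let $\mathcal V$ consist of the elements $s_j$ and $x_1s_j$ for $j\le N$, up to sign. Use the order $\lambda_1\prec\dots\prec\lambda_N\prec s_1\prec\dots\prec s_N$. The leading monomials are $\lambda_j$ and $\lambda_1s_j$. Every variable occurs once, except $\lambda_1=e_1$, for which $\mathrm D(\lambda_1)\le C$. By (13),

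$$
\Sigma\le\mathrm D(s,\lambda)+C\le K+C .
$$

**Case II.** Let $\mathcal V$ consist of the $N+S$ basis elements of degree at most 2 in $s$. Place the $s$-variables lowest, in a fixed order. Order each of the blocks $\lambda_x,\lambda_y,\lambda_v$ uniformly at random. Arrange the blocks as

$$
\lambda_x\prec\lambda_v\prec\lambda_y\ \text{ with probability }\varpi=\tfrac d{2N},\qquad\lambda_v\prec\lambda_y\prec\lambda_x\ \text{ otherwise}.
$$

A linear element has leading monomial $\lambda_j$. A quadratic element has leading monomial $\lambda_js_k$, where $\lambda_j$ is the highest $\lambda$-variable present. We say that it charges $s_k$. The expected charge per coordinate is as follows.

| Elements | to $x$ | to $y$ | to $v$ |
|---|---|---|---|
| $x_jx_k$ | $(d_x+1)/2$ | 0 | 0 |
| $x_jy_k$ | $d_y\varpi$ | $d_x(1-\varpi)$ | 0 |
| $x_jv_k$ | $d_y\varpi$ | 0 | $d_x(1-\varpi)$ |
| $y_jy_k$ | 0 | $(d_y+1)/2$ | 0 |
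| $y_jv_k+y_kv_j$ | 0 | 0 | $(d_y+1)/2$ |

The choice of $\varpi$ makes the three column sums equal. There are $S$ charges in total, so each sum is $S/N$.

Each $\lambda$-variable occurs in at most $N+1$ leading monomials. Moreover,

$$
4S=2d_x(d_x+1)+8d_xd_y+4d_y(d_y+1)\ge N(N+1),
$$

so $N+1\le d_xS/N$ when $d_x\ge4$. The terms $\mathrm D(s_k\mid s_{<k})$ do not depend on the random order. By (13),

$$
\mathbb E\Sigma\le\tfrac SN\mathrm D(s)+(N+1)\mathrm D(\lambda\mid s)\le\tfrac SN\mathrm D(s,W)+C\le\tfrac SNK+C.
$$

**Case III.** Let $\mathcal V$ be the whole basis, and put $\sigma=T/d_y$. Relabel the $z$-variables as $z_1,\dots,z_d$, with the $y$-variables first in uniformly random order and the $x$-variables last. For $k\le d_y$, let $v_{(k)}$ be the $v$-variable paired with $z_k$. Use the order

$$
v\prec z_1\prec\dots\prec z_d\prec\lambda_v\prec\lambda_{z_1}\prec\dots\prec\lambda_{z_d},
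$$

where the block $v$ keeps its original fixed order. The leading monomials are the $N$ single $\lambda$-variables together with

$$
\lambda_{z_i}z_j\ \ (i\ge j),\qquad\lambda_{z_i}v_{(k)}\ \ (i\ge k),\qquad\lambda_{z_i}z_jv_{(k)}\ \ (i\ge j\ge k),
$$

where $k\le d_y$. These three families have $S_1$, $S_2$ and $S_3$ members. Since $d_x\ge d_y$,

$$
\sigma=d_x+\tfrac{d_y+1}2+\tfrac{d_x(d_x+1)}2+\tfrac{d_x(d_y+1)}2+\tfrac{(d_y+1)(d_y+2)}6\ge(d_x+1)(d_y+1).
$$

We now count occurrences.

- By symmetry, each $v$-variable occurs $\sigma$ times on average. Its conditional divergence does not depend on the random order.
- The variable $z_j$ occurs $(d-j+1)(1+\min\{j,d_y\})$ times. Since $d_y\le d/2$, this is largest at $j=d_y$, where it equals $(d_x+1)(d_y+1)\le\sigma$. These counts sum to $S_1+S_3$.
- Each $\lambda$-variable occurs at most $N+1+S_2=(d_x+1)(d_y+1)+\frac{d_y(d_y+3)}2\le2\sigma\le d_x\sigma$ times.

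Each $z_j$ lies in an interval of length $h$. So its conditional divergence is at least $\ell'=\log(2/h)=\ell/2-\mathcal O(1)$. We bound the weight of the nonnegative excess over $\ell'$ by $\sigma$ and use (13):

$$
\mathbb E\Sigma\le\sigma\mathrm D(v)+(S_1+S_3)\ell'+\sigma\big(\mathrm D(z\mid v)-d\ell'\big)+\sigma\mathrm D(W\mid s)+C\le\Lambda+C.\qquad∎
$$

### D.3 Proof of Theorem 2

Take the sets from Proposition 2. Each $\mathcal B_{a,\xi}$ has measure at least $2^{-K}$, where

$$
K=B+\log(B_\uparrow+1)+C .
$$

By Lemma 1(3), the set of $b$ with $z(a+b)$ in one cell has measure $\mathcal O(h^d)=\mathcal O(\epsilon^{d/4})$. This proves (5), and hence $R_\downarrow\ge d/2$.

Now fix $\eta>0$ and one case of Proposition 3. Define $\zeta$ by

$$
\log(1/\zeta)=(1+\eta)\big((1+\eta)\Lambda+C_\eta\big),
$$

enlarging $C_\eta$ so that the right-hand side is positive. Draw $(a,\xi)\sim\mu$, and independently draw $b_1,\dots,b_m$ uniformly from $\mathcal B$. Let $\mathcal G$ be the event that $\Delta\ge\zeta$ and $\|x(a+b_l)-\hat x(b_l)\|\le C\delta$ for all $l$.

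Conditioning on the $b_l$ and applying Lemma 3 gives $\Pr(\mathcal G)=\mathcal O(\delta^m/\zeta)$.

For a lower bound, condition on $(a,\xi)\in\mathcal A$ and on all $b_l$ lying in $\mathcal B_{a,\xi}$. The $b_l$ are then independent and uniform on that set. By Proposition 3 and Markov's inequality, $\Delta\ge\zeta$ with conditional probability at least $\eta/(1+\eta)$. Therefore

$$
\Pr(\mathcal G)\ge c\,2^{-B_\uparrow}\Big(\frac c{B_\uparrow+1}\Big)^m\frac\eta{1+\eta}.
$$

Comparing the two bounds yields

$$
m\ell\le B_\uparrow+(1+\eta)^2\Lambda+m\log(B_\uparrow+1)+C'_\eta .
$$

Divide by $\ell$, let $\epsilon\to0$ along the given sequence, and then let $\eta\to0$. With $\rho=\min\{R_\downarrow,R_\uparrow\}$, the three cases give

$$
2N\le R_\uparrow+\rho,\qquad N+S\le R_\uparrow+\tfrac SN\rho,\qquad N+\tfrac{S+T}2\le R_\uparrow+\tfrac T{d_y}\big(\rho-\tfrac d2\big).
$$

Since $\rho\le R_\downarrow$ and $N=d+d_y$, these imply (6), (7) and (8). ∎
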